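# Quadratic or quasi-linear: a memory dichotomy for per-instance monitoring of two-variable policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order monitor that reports which instances of a policy are satisfied or violated usually keeps one submonitor per instance. With two variables and $N$ data values, this takes order $N^2$ bits. We determine when that cost can be avoided.

Our policies are quantifier-free $\mathrm{LTL}^{\mathrm{FO}}$ formulae with uninterpreted predicates and equality, and without function symbols. For two variables and events of unrestricted size, we prove that the best per-instance monitor needs either $\Theta(N^2)$ bits or $O(N\log^c N)$ bits, where $c$ depends on the policy. It is decidable which case holds. In the second case, a label of polylogarithmic length for each value suffices, however long the trace is. The bound concerns space, not update time. One cannot always take $c=1$, and the dichotomy fails for three variables.

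For any number of variables, we also show that it is decidable whether a policy has a trace-length independent per-instance monitor. For this class of monitors, that answers a question of Bauer, Küster and Vegliach.

## 1 Introduction

In runtime verification, a monitor observes a running system and reports whether its behaviour satisfies or violates a specification. For propositional LTL, a finite-state machine does this job, and the smallest one can be computed [3]. Once the specification refers to data, the monitor has to remember something about the values it has seen. The common solution is to create a submonitor for each valuation of the variables. The spawning automata of Bauer, Küster and Vegliach [2] work in this way, and so does trace slicing [6].

The conclusions of [2] observe that growth of a monitor may be forced by the specification, whichever algorithm is used. They leave open whether this can be recognised, and estimate the number of submonitors by a power whose exponent is the quantifier depth. This leads to a more general question. How much memory does a given specification require, and when is one submonitor per valuation the best possible?

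We study this question under two assumptions. Firstly, a *policy* is a quantifier-free temporal formula with free variables, built from uninterpreted predicates and equality. Secondly, the monitor must provide the verdict for every *instance*, that is, for every valuation of these variables.

Two examples show what can happen with $N$ values. For the policy
$$\mathsf G\neg(p(x)\wedge q(y)),$$
the violated instances can form any bipartite graph, so order $N^2$ bits are needed. For the policy
$$\mathsf G\big(p(x)\wedge r(x)\Rightarrow \mathsf G(q(y)\Rightarrow s(y))\big),$$
which corresponds to Fig. 1(a) of [2], two time stamps per value suffice: the first time that $p\wedge r$ held, and the last time that $q\wedge\neg s$ held. Only their order matters, so each takes $O(\log N)$ bits.

Our main result is that every two-variable policy resembles one of these examples. Either it needs quadratic memory, or the state of every instance can be recovered from two labels of polylogarithmic length, one kept with each value. Rates such as $N^{3/2}$ or $N2^{\sqrt{\log N}}$ do not occur. The two cases are separated by a decidable pattern, which we call a *probe*.

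We fix definitions in §2 and state the dichotomy in §3. The quasi-linear monitor is constructed in §4, where we also show that $N\log^2N$ occurs with two variables and $N^{3/2}$ with three. In §5 we decide trace-length independence for any number of variables. Earlier work is the subject of §6. The longer proofs are given in full in the appendix.

## 2 Policies and instance monitors—Formal definitions and notation

We use the trace model of [2] with a single sort. An *action* is a predicate symbol with a tuple of values, where arity zero is allowed. An *event* is a finite set of actions, and a *trace* is a sequence of events. Values come from $[N]=\{1,\dots,N\}$, with $N\ge2$. Until §5, the size of events is unrestricted. Constants in asymptotic bounds may depend on the policy.

**Definition 1.** A *policy* $\psi(x_1,\dots,x_k)$ is built from atoms $p(x_{i_1},\dots,x_{i_m})$ and equalities $x_i=x_j$ using $\neg$, $\wedge$, $\mathsf X$ and $\mathsf U$. An *instance* is a valuation $v$ of its variables. The *verdict* of $v$ after a finite trace $u$ is $\top$ if every infinite extension of $u$ satisfies $\psi$ under $v$. It is $\bot$ if none does, and $?$ otherwise.

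For example, the sentence $\mathsf G\,\forall x{:}p.\ \mathsf G\,\forall y{:}q.\ \theta$, with $\theta$ quantifier-free, holds iff all instances of $\mathsf G(p(x)\Rightarrow\mathsf G(q(y)\Rightarrow\theta))$ hold.

**Definition 2.** An *instance monitor* for $\psi$ is a deterministic machine that reads events, and whose current state determines the verdict of every instance. We write $S_\psi(N)$ for the binary logarithm of the least number of states of such a machine over $[N]$.

Under an injective valuation, distinct atoms denote distinct actions. An event then induces a *letter*, namely the set of atoms of $\psi$ that it makes true, and every letter is induced by some event. The verdict is computed from the sequence of letters by a minimal finite Moore machine $\mathcal A_\psi$, which can be constructed from $\psi$ [3]. For a non-injective valuation, we first identify the variables that have equal values and use the machine of the resulting policy.

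The *table* of a finite trace assigns to every instance the state reached by its machine.

**Lemma 1.** $S_\psi(N)$ is the logarithm of the number of tables of traces over $[N]$.

*Proof.* The table determines all verdicts and can be updated event by event. Conversely, suppose that two tables differ at an instance. By minimality, some continuation gives that instance different verdicts. Hence no monitor can merge the two traces. ∎

In particular, $S_\psi(N)=O(N^k)$.

## 3 Complexity of monitoring in the two-variable case

Fix a policy $\psi(x,y)$, and let $M$ be the transition monoid of $\mathcal A_\psi$. A letter has four parts, consisting of its atoms with no variable, with only $x$, with only $y$, and with both variables. Call $\psi$ *linked* if two letters that differ only in the fourth part act differently on $\mathcal A_\psi$.

If $\psi$ is not linked, we can drop the fourth part and obtain a surjective morphism
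$$\mu:(\Sigma_0\times\Sigma_1\times\Sigma_2)^*\longrightarrow M.$$
The following notions apply to every morphism of this form, with finite non-empty alphabets, onto a finite monoid.

A *row* is a word over $\Sigma_0\times\Sigma_1$, and a *column* is a word over $\Sigma_2$. Two rows are *parallel* if they have the same $\Sigma_0$-component. For a row $a$ and a column $e$ of equal length, $\mu(a,e)$ is the image of the combined word. The *profile* of $a$ is
$$P(a)=\{\mu(a,e)\mid e\text{ is a column of length }|a|\}.$$
Subsets of $M$ form a finite monoid under elementwise multiplication, and $P(aa')=P(a)P(a')$. The *transpose* $\mu^{\mathsf T}$ is obtained by exchanging the roles of $\Sigma_1$ and $\Sigma_2$.

**Definition 3.** A *probe* for $\mu$ consists of parallel rows $a_0,a_1$, columns $e,f,g$ of their length, a row $h$, elements $w_1,w_2,w_3,w_4\in P(h)$, and elements $\alpha,\alpha',\beta,\beta'\in M$. For both $i=0$ and $i=1$, we require
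$$
\begin{aligned}
\alpha\,\mu(a_i,e)\,w_1&=\alpha, &\qquad \alpha\,\mu(a_i,e)\,w_2&=\alpha',\\
w_3\,\mu(a_i,f)\,\beta&=\beta', & w_4\,\mu(a_i,f)\,\beta&=\beta.
\end{aligned}\tag{1}
$$
We also require
$$\alpha'\mu(a_0,g)\beta'\ne\alpha'\mu(a_1,g)\beta'.\tag{2}$$
We call $\mu$ *probe-free* if neither $\mu$ nor $\mu^{\mathsf T}$ has a probe.

Think of a long row that spells out bits using $a_0$ and $a_1$, separated by copies of $h$. A column can skip earlier bits using $e$, read one bit using $g$, and carry the result past the later bits using $f$.

**Lemma 2.** If $\psi$ is linked, or its morphism is not probe-free, then $S_\psi(N)=\Theta(N^2)$. Both conditions are decidable.

*Proof (Idea).* Each of $N/2$ values spells out $N/2$ bits, and each of the other values reads one position.

The main theorem says that there is no other obstacle to a quasi-linear monitor.

**Theorem 1.** For every policy $\psi$ with two variables, exactly one of the following holds, and it is decidable which.

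1. $S_\psi(N)=\Theta(N^2)$.
2. $S_\psi(N)=O(N\log^cN)$ for some constant $c$.

The second case holds iff $\psi$ is not linked and its morphism is probe-free. In that case, one can construct an instance monitor that stores $O(\log^cN)$ bits per value. Given read-only access to the current event, its working space is $O(N\log^cN)$.

The proof is completed in §4.2.

## 4 Monitoring probe-free policies

Throughout §4.1 and §4.2, let $\mu$ be probe-free. A *system* consists of $N$ parallel rows and $N$ columns, all of the same length $n$. We call its rows and columns *objects*, and now use $x$ for rows and $y$ for columns.

For an interval $I$ of positions, $x_I$ is the restriction of $x$ to $I$, and $\mu_I(x,y)=\mu(x_I,y_I)$. We write $\mu_{<I}$ and $\mu_{>I}$ for the values before and after $I$. None of our bounds depends on $n$.

### 4.1 Tile construction

We first show that the behaviour of a pair around any position can be described by a record that both objects hold. Each object needs only a few such records.

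**Definition 4.** A *tile* is a tuple $(I,E,F,\gamma,X,Y)$, where $I$ is an interval, $E,F,\gamma\in M$, $X$ is a set of rows and $Y$ is a set of columns, such that
$$E\,\mu_I(x,y)\,F=\gamma\qquad\text{for all }x\in X,\ y\in Y.$$
It *covers* a triple $(x,y,p)$ if $x\in X$, $y\in Y$, $p\in I$, and
$$\mu_{<I}(x,y)\,E=\mu_{<I}(x,y),\qquad F\,\mu_{>I}(x,y)=\mu_{>I}(x,y).$$

To find the intervals, every object *marks* some positions in every non-empty interval $H=[m,m')$. Consider each pair of idempotents $E\in M$ and $U\subseteq M$ with $E\in U$.

For a row $x$, let $\lambda\in[m,m']$ be largest such that $P(x_{[m,\lambda)})=U$. If there is no such $\lambda$, this pair contributes no marks to $x$. Otherwise, the *left guide* of $x$ is the lexicographically least word $e$ over $\Sigma_2$ with
$$E\,\mu(x_{[m,\lambda)},e)\,E=E.$$
It exists because $E\in U$. It need not be a column of the system.

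Put the left guides of all rows, for this choice of $H,E,U$, into a prefix tree. At each inner node, choose an outgoing edge used by the largest number of rows and call it *heavy*. The other edges are *light*. The row $x$ marks every position at which its guide takes a light edge. It also marks $\lambda$ if $\lambda<m'$.

The *right guides* are defined by reversing time. For idempotents $F\in V$, take the least $\rho\in[m,m']$ with $P(x_{[\rho,m')})=V$, if there is one. Among the words $f$ with $F\mu(x_{[\rho,m')},f)F=F$, take the least one when read from right to left. The row marks the positions of its light edges in the tree of reversed guides, and also $\rho-1$ if $\rho>m$.

Columns mark positions in the same way, using $\mu^{\mathsf T}$. A light edge at least halves the number of guides, so every object marks $O(\log N)$ positions in $H$.

**Definition 5.** A *frame* consists of non-empty intervals $H\supseteq I\supseteq K$ and idempotents $E\in U$ and $F\in V$. Write
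$$H=L\,I\,R,\qquad I=L'\,K\,R'$$
as concatenations of intervals, some of which may be empty. A row $x$ *fits* the frame and a column $y$ if

- $P(x_L)=P(x_{L'})=U$ and $P(x_R)=P(x_{R'})=V$;
- $\mu_L(x,y)=E$ and $\mu_R(x,y)=F$; and
- none of the positions that $x$ marks in $H$ lies in $I$.

Two rows $x,x'$ are *equivalent* for the frame if $E\mu(x_K,g)F=E\mu(x'_K,g)F$ for every word $g\in\Sigma_2^{|K|}$.

**Lemma 3.** The rows that fit a given frame and a given column lie in at most $|M|^4$ equivalence classes.

*Proof (Idea).* The column determines the left guide on $L$ up to $|M|$ choices. From there, the guide follows heavy edges through $I$. The same holds on the right. Two inequivalent rows with the same guides, and the same values against them, would give a probe.

**Lemma 4.** There is a constant $c_0$ such that every system has a family of tiles that covers all triples $(x,y,p)$, with each object in $O(\log^{c_0}N)$ tiles.

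*Proof (Idea).* Repeatedly shrink an interval around $p$ until it avoids the marks of $x$ or those of $y$. By Ramsey's theorem, a constant number of rounds produces a frame to which Lemma 3 applies.

### 4.2 Monitor construction

**Theorem 2.** From a probe-free morphism $\mu$, one can construct a decoding algorithm $D$ with the following property, for some constant $c$. The objects of every system can be given labels $\ell(\cdot)$ of $O(\log^cN)$ bits such that
$$D(\ell(x),\ell(y))=\mu(x,y)$$
for all its rows $x$ and columns $y$.

*Proof (Idea).* We use induction on the ideal order of $M$. A tile describes the place where the product first enters its final $\mathcal J$-class. The part before the tile is known by induction.

For a trace over $[N]$, every value $d$ determines a row $x_d$ and a column $y_d$. For $d\ne d'$, the table entry of $(d,d')$ is obtained by applying $\mu(x_d,y_{d'})$ to the initial state of $\mathcal A_\psi$.

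**Algorithm L** (*Labelled monitor*). For every value $d$, the algorithm stores a row label, a column label, and the state of the instance $(d,d)$.

- **L1.** [Initialise.] Choose labels and states for the empty trace.
- **L2.** [Read.] Wait for the next event.
- **L3.** [Relabel.] Enumerate assignments of new labels in order of increasing maximum length. For each $(d,d')$, test whether the new labels decode to the old decoded value multiplied by the image of the current letter. Keep the first assignment that passes all tests.
- **L4.** [Answer.] Update the states of the instances $(d,d)$. Obtain any other requested verdict by decoding two labels, and go to L2.

*Proof of Theorem 1.* By Lemma 2, it remains to treat policies that are not linked and whose morphism is probe-free. By induction on the trace, the labels held by Algorithm L decode correctly. Theorem 2, applied to the trace read so far, shows that L3 stops with labels of length $O(\log^cN)$. The step needs two assignments of labels and a few counters. The decoder constructed in the appendix runs in space polynomial in the label length. ∎

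Theorem 2 has a consequence outside monitoring. A binary relation on words is *automatic* if a finite automaton recognises it by reading both words synchronously, with the shorter word padded by blanks.

**Corollary 1.** An automatic binary relation either has infinite VC dimension, or admits adjacency labels of $O(\log^cN)$ bits on its $N\times N$ submatrices, for some $c$. It is decidable which case holds.

### 4.3 Limits of the dichotomy

Time stamps or class numbers of logarithmic length do not always suffice. Consider
$$\psi_2=(\neg \mathit{start}(x)\wedge\neg \mathit{stop}(y))\ \mathsf U\ \Big(\mathit{start}(x)\wedge\big((p(x)\Leftrightarrow p(y))\ \mathsf U\ \mathit{stop}(y)\big)\Big).$$
This describes a handover: $x$ starts no later than $y$ stops, and the two agree in between.

**Proposition 1.** $S_{\psi_2}(N)=\Theta(N\log^2N)$.

The restriction to two variables is also necessary. Let $\mathit{end}$ be a nullary predicate, and put
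$$
\begin{aligned}
\theta&=(q(x)\Leftrightarrow p(y))\wedge(q(y)\Leftrightarrow p(z))\wedge(q(z)\Leftrightarrow p(x)),\\
\psi_3&=(\theta\ \mathsf U\ \mathit{end})\wedge\big(\neg\mathit{end}\ \mathsf U\ (\neg\mathit{end}\wedge p(x)\wedge p(y)\wedge p(z))\big).
\end{aligned}
$$

**Proposition 2.** $S_{\psi_3}(N)=\Theta(N^{3/2})$.

## 5 Deciding trace-length independence

Even with small events, a long trace can introduce arbitrarily many values. Trace-length independence asks that the monitor nevertheless retain only a bounded number of them. As in [2], the bound may depend on the size of events.

**Definition 6.** A policy is *trace-length independent* if, for every $b$, there is a $c$ with the following property. For all $N\ge2$, the traces over $[N]$ with at most $b$ actions per event have at most $N^c$ tables.

On such traces, an instance monitor then needs only a constant number of words of $\log N$ bits.

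**Theorem 3.** It is decidable whether a policy with any number $k$ of variables is trace-length independent. If it is, one can construct an instance monitor that retains $O(b^k)$ values on traces with at most $b\ge1$ actions per event.

*Proof (Idea).* If many values must be remembered, then many witnessing instances agree on some variables and are otherwise disjoint. They move through a finite automaton like tokens. All of them may follow the common actions, but only $b$ can receive private actions at a time. This is a sequential flow problem [8, 12].

## 6 Related work

The logic $\mathrm{LTL}^{\mathrm{FO}}$ and the question of deciding trace-length dependence come from Bauer, Küster and Vegliach [2]. Their logic has arbitrary nesting of quantifiers as well as interpreted symbols, and their monitor returns a single verdict for a sentence. Our policies are more restricted, and our monitors return a verdict for each instance, as in the trace slicing of Chen and Roşu [6]. Several techniques reduce the cost of keeping many instances, among them garbage collection [15] and binary decision diagrams [14]. Theorem 1 concerns the space attainable by any representation.

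Tesson and Thérien [21] classify the communication complexity of regular languages, and Ganardi, Hucke and Lohrey [11] classify their space complexity in sliding windows. There the parameter is the length of a word or window. Here lengths are unrestricted, and the parameter is the number of words being compared.

Adjacency labels were studied by Kannan, Naor and Rudich [16]. For general hereditary graph classes, bounded VC dimension implies that there are at most $2^{N^{2-\varepsilon}}$ graphs on $N$ vertices, for some $\varepsilon>0$ and large $N$ [1]. No quasi-linear exponent is possible in that generality, since there are $2^{\Theta(N^{3/2})}$ graphs without four-cycles [17]. Even a class with only $2^{O(N\log N)}$ graphs may require labels of polynomial length [13]. Corollary 1 shows that automatic relations avoid both phenomena. The closest work on their VC dimension that we know of is by Benedikt and Mansutti [5], who derive polynomial-time fitting algorithms when it is finite.

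Our proofs borrow several techniques. Heavy and light edges are due to Sleator and Tarjan [19]. Their repeated use was suggested by the mismatch data structures of Cole, Gottlieb and Lewenstein [7]. Induction over Green's relations is standard in semigroup theory [18]. The lower bound in Proposition 1 resembles Spinrad's count of $\Gamma$-free matrices [20].

For Theorem 3, we use memorable values in the sense of Benedikt, Ley and Puppis [4]. The sequential flow problem was introduced and decided by Colcombet, Fijalkow and Ohlmann [8], and placed in PSpace by Gimbert, Mascle and Totzke [12]. Our contribution there is the reduction.

## 7 Conclusions

For two-variable policies, keeping one submonitor per instance is either optimal up to a constant factor, or uses almost $N$ times more memory than necessary. The transition monoid tells us which. Table 1 collects the results.

**Table 1.** Results for instance monitors.

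| Variables | Memory for $N$ values, unrestricted events | Trace-length independence |
|---|---|---|
| Two | $\Theta(N^2)$ or $O(N\log^cN)$, decidably; $\Theta(N\log^2N)$ occurs | Decidable |
| $k\ge3$ | $O(N^k)$; $\Theta(N^{3/2})$ occurs | Decidable |

Algorithm L finds its labels by exhaustive search, and we do not know whether the same space bound is compatible with fast updates. Our exponent $c$ is very large, whereas our examples force only $c\ge2$. Finally, the lower bounds use the requirement to answer for every instance. They do not classify monitors that return only the verdict of a quantified sentence.

## A Detailed proofs

**Lemma 2.** If $\psi$ is linked, or its morphism is not probe-free, then $S_\psi(N)=\Theta(N^2)$. Both conditions are decidable.

*Proof.* The upper bound follows from Lemma 1. For the lower bound, let $X$ and $Y$ be disjoint sets of $m=\lfloor N/2\rfloor$ values. Consider the instances in $X\times Y$. In each event, we can independently choose the common first part of their letters, the second part for each $d\in X$, the third part for each $d'\in Y$, and the fourth part for each pair. These choices concern distinct actions.

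Suppose that $\psi$ is linked. Drive all these instances to a state on which the two witnessing letters act differently. Then choose between the letters independently for each pair. This gives $2^{m^2}$ tables.

Suppose next that $\mu$ has a probe; the transposed case is symmetric. Give each value in $X$ a row
$$a_0\,h\,a_{i_1}\,h\cdots h\,a_{i_m}\,h\,a_0,$$
with its own choice of bits $i_1,\dots,i_m$. Number the $a$-blocks from $0$ to $m+1$.

The column of the $j$th value in $Y$ has $e$ opposite the blocks before $j$, $g$ opposite block $j$, and $f$ opposite the later blocks. Opposite each copy of $h$, it has a word that realises one of the $w_i$. It realises $w_2$ immediately before block $j$ and $w_1$ on all earlier copies. It realises $w_3$ immediately after block $j$ and $w_4$ on all later copies.

Add a common prefix with image $\alpha$ and a common suffix with image $\beta$. By (1), the value of the pair is $\alpha'\mu(a_{i_j},g)\beta'$. By (2), the two possible values act differently on some state of $\mathcal A_\psi$. Prepending a common word that reaches this state again gives $2^{m^2}$ tables.

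Being linked is read off the transitions. The sextuples
$$\big(\mu(a_i,e),\mu(a_i,f),\mu(a_i,g)\big)_{i=0,1}$$
form a submonoid of $M^6$, generated by the choices of length one. Likewise, the quadruples whose entries lie in a common profile form a submonoid of $M^4$, generated by the choices of length one. Compute both submonoids and test (1) and (2) exhaustively. Do the same for $\mu^{\mathsf T}$. ∎

In the following proofs, we use probe-freeness in this form: *whenever (1) holds, the two sides of (2) are equal for every word $g$.*

**Lemma 3.** The rows that fit a given frame and a given column lie in at most $|M|^4$ equivalence classes.

*Proof.* Let the column be $y$, and write $H=[m,m')$ and $I=[l,r)$. Let $x$ be a fitting row.

Since $P(x_L)=U$, its left guide $e^x$ for $(H,E,U)$ exists and ends at some $\lambda\ge l$. If $\lambda<r$, then $\lambda$ would be a marked position in $I$. Hence $\lambda\ge r$. Similarly, its right guide $f^x$ for $(H,F,V)$ begins at some $\rho\le l$.

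Put
$$T=P(x_I),\qquad Q_+=P(x_{[r,\lambda)}),\qquad Q_-=P(x_{[\rho,l)}).$$
Since $T=UP(x_K)V$, we have $UT=T=TV$. The definitions of $\lambda$ and $\rho$ therefore give$$TQ_+=U,\qquad Q_-T=V.\tag{3}$$
It follows that
$$W:=VQ_+=Q_-TQ_+=Q_-U,\qquad VW=W=WU.\tag{4}$$
The set $W$ is the profile of a row, namely the restriction of $x$ to $R'\cup[r,\lambda)$.

Associate with $x$ the four elements
$$v=\mu_{[l,\lambda)}(x,e^x),\quad v'=\mu_{[\rho,r)}(x,f^x),\quad s=\mu_K(x,e^x),\quad t=\mu_K(x,f^x).$$
By (3), $v\in U$ and $v'\in V$. Let $x'$ be another fitting row with the same four elements. We show that $x$ and $x'$ are equivalent.

*The guides agree on $I$.* The restriction of $e^x$ to $L$ is the least word $g$ satisfying
$$E\,\mu(x_L,g)\,vE=E.\tag{5}$$
Indeed, a smaller solution could be substituted into the guide. The same statement holds for $x'$.

Take $a_0=x_L$, $a_1=x'_L$, $e=f=y_L$ and $h=x_L$, and put
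$$\alpha=\alpha'=\beta=w_1=w_2=w_4=E,\qquad w_3=v,\qquad\beta'=vE.$$
Both rows have value $E$ against $y_L$, and $E,v\in U=P(h)$. Thus (1) holds. By probe-freeness, (5) has the same solutions for $x$ and $x'$, so their left guides agree on $L$. Both guides then take only heavy edges in $I$, so they agree on $I$.

Definition 3 is symmetric under reversal of time. The reversed argument, with $v'$ in place of $v$, shows that the right guides agree on $I$.

*The rows are equivalent.* Now take $a_0=x_K$ and $a_1=x'_K$. Let $e$ and $f$ be the restrictions to $K$ of the common left and right guides. Then $\mu(a_i,e)=s$ and $\mu(a_i,f)=t$ for both $i$. Put
$$
\begin{aligned}
u_1&=\mu_{LL'}(x,e^x)\in U, &\qquad u_2&=\mu_{R'\cup[r,\lambda)}(x,e^x)\in W,\\
u_3&=\mu_{[\rho,l)\cup L'}(x,f^x)\in W, & u_4&=\mu_{R'R}(x,f^x)\in V.
\end{aligned}
$$
By the definition of the guides,
$$Eu_1su_2E=E,\qquad Fu_3tu_4F=F.$$
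Consequently, the equations (1) hold for
$$
\begin{aligned}
\alpha&=Eu_1, & \alpha'&=E, & w_1&=u_2Eu_1, & w_2&=u_2E,\\
\beta&=u_4F, & \beta'&=F, & w_3&=Fu_3, & w_4&=u_4Fu_3.
\end{aligned}
$$
By (4), all four $w_i$ belong to the profile $W$. Probe-freeness gives $E\mu(x_K,g)F=E\mu(x'_K,g)F$ for every $g$. ∎

**Lemma 4.** There is a constant $c_0$ such that every system has a family of tiles that covers all triples $(x,y,p)$, with each object in $O(\log^{c_0}N)$ tiles.

*Proof.* There is nothing to cover if $n=0$, so assume $n>0$.

*Intervals known to an object.* Divide a non-empty interval $H$ into the single positions marked in $H$ by some object and the maximal unmarked gaps. There are $O(N\log N)$ pieces. Fix a balanced binary tree with these pieces as its leaves, in order. Its nodes are intervals, and its depth is $O(\log N)$.

Call a node a *successor of $H$ for an object $o$* if it is the root, or if its parent contains a position that $o$ marks in $H$. There are $O(\log^2N)$ such nodes.

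Choose $C$ such that every colouring of the pairs from $\{0,\dots,C\}$ with $|M|^2\,2^{4|M|}$ colours has a monochromatic triangle. Say that $o$ *knows* an interval if it is reachable from $[0,n)$ in at most $C$ successor steps for $o$. Each object knows $O(\log^{2C}N)$ intervals. It knows a frame if it knows all three of its intervals, so it knows $O(\log^{6C}N)$ frames.

*The tiles.* We use three kinds.

1. For a single position $p$, group the rows that know $\{p\}$ by their letter at $p$. Group the columns in the same way. Each pair of groups gives a tile on $\{p\}$ with $E=F=1$.
2. For a frame, partition the rows that know it into equivalence classes. For each class $X$ and each $\gamma\in M$, let $Y$ consist of the columns $y$ that know the frame and for which some $x\in X$ fits the frame and $y$, with $E\mu_K(x,y)F=\gamma$. By the definition of equivalence, $(K,E,F,\gamma,X,Y)$ is a tile.
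3. Repeat the second construction for $\mu^{\mathsf T}$, exchanging rows and columns.

For each frame, a row lies in at most $|M|$ tiles of the second kind. By Lemma 3, a column lies in at most $|M|^4$. Hence every object lies in $O(\log^{6C}N)$ tiles altogether.

*Covering a triple.* Given $(x,y,p)$, set $I_0=[0,n)$. To obtain $I_{j+1}$, descend towards $p$ in the tree of $I_j$. Stop at the first node that contains none of the marks of $x$ in $I_j$, or none of those of $y$. If there is no such node, stop at the leaf. In that case the leaf contains a mark, so it is $\{p\}$.

In either case, $I_{j+1}$ is a successor for both objects. Thus both know $I_0,\dots,I_C$. If one of these intervals is $\{p\}$, a tile of the first kind covers the triple.

Otherwise, for $i<j$, write $I_i=LI_jR$. Colour $(i,j)$ by $\mu_L(x,y)$, $\mu_R(x,y)$, and the profiles of both objects on $L$ and on $R$. Profiles of $y$ are taken with respect to $\mu^{\mathsf T}$.

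Let $i<j<j'$ be a monochromatic triangle. The left part for $(i,j')$ is the concatenation of the left parts for the other two pairs, and similarly on the right. All components of the colour are therefore idempotent.

By symmetry, assume that $I_{i+1}$ avoids the marks of $x$ in $I_i$. Then so does $I_j$. Take $H=I_i$, $I=I_j$ and $K=I_{j'}$, and read $E,F,U,V$ off the colour. This is a frame known to both objects, and $x$ fits it and $y$.

Finally, $\mu_{<K}(x,y)$ ends with the idempotent factor $E$, and $\mu_{>K}(x,y)$ begins with $F$. So a tile of the second kind covers $(x,y,p)$. ∎

**Theorem 2.** For a probe-free morphism, the values $\mu(x,y)$ in every system can be decoded from labels of $O(\log^cN)$ bits.

*Proof.* Write $t\ge s$ if $s\in MtM$. Write $t>s$ if, in addition, $s\ge t$ fails. Elements with $t\ge s\ge t$ are $\mathcal J$-equivalent. We use two standard facts about finite monoids [18].

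- **(G1)** If $s,t$ are $\mathcal J$-equivalent and $s\in tM$, then $sM=tM$. The symmetric statement holds for left multiplication.
- **(G2)** If $t$, $t'$ and $s=tt'$ are $\mathcal J$-equivalent, then $s$ is *regular*: there is an $s'$ with $ss's=s$ and $s'ss'=s'$.

For each $s\in M$, we construct polylogarithmic labels that decide whether $\mu(x,y)=s$. Concatenating them proves the theorem. By induction, such labels exist for every $t>s$ and every system. Together, they decide whether a value is $>s$, and determine it if it is.

*A test for regular elements.* If $s$ is regular, fix $s'$ as in (G2), and consider the condition
$$s'\mu(x,y)s'=s'.\tag{6}$$
Suppose that two rows $x,x'$ satisfy (6) with the same column $y$. Take $a_0=x$, $a_1=x'$ and $e=f=y$, and set all eight monoid elements in Definition 3 to $s'$. A row $h$ with $s'\in P(h)$ exists because $\mu$ is surjective. Then (1) holds, so
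$$s'\mu(x,g)s'=s'\mu(x',g)s'\qquad\text{for all }g.$$
This property defines an equivalence on rows. The rows that satisfy (6) with $y$, if there are any, form exactly one class. Label each row with the number of its class, and each column with the number of the class that satisfies (6) with it. This decides (6) using $O(\log N)$ bits.

If $\mu(x,y)\in sM\cap Ms$ and (6) holds, then
$$\mu(x,y)=ss'\mu(x,y)s's=ss's=s.\tag{7}$$
If $s$ is $\mathcal J$-equivalent to $1$, then $sM=Ms=M$ by (G1), and $s$ is regular by (G2). In that case (6) alone suffices. Assume from now on that $1>s$.

*The labels.* Take the tiles of Lemma 4, discard those without objects, and number the rest using $O(\log N)$ bits. For each tile containing it, an object stores the tile's number and its elements $E,F,\gamma$.

It also stores its labels, for all $t>s$, in four restricted systems: the part before $I$, that part together with $I$, the part after $I$, and that part together with $I$. For a pair $(x,y)$, denote the corresponding values by $\alpha,\alpha^+,\beta,\beta^+$.

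*The decoder.* The decoder searches the tiles common to $x$ and $y$ for the following conditions. All of them can be checked from the labels.

- **(a)** $\alpha>s$, $\beta>s$, $\alpha E=\alpha$, $F\beta=\beta$, and $\alpha\gamma\beta=s$.
- **(b)** $\alpha>s$, $\alpha E=\alpha$, $s\in\alpha\gamma M$, and $\alpha^+\not>s$.
- **(c)** $\beta>s$, $F\beta=\beta$, $s\in M\gamma\beta$, and $\beta^+\not>s$.

It accepts if some tile satisfies (a). It also accepts if $s$ is regular, (6) holds, some tile satisfies (b), and some tile satisfies (c). Otherwise it rejects.

*Soundness.* Under (a), we have $\mu(x,y)=\alpha E\mu_I(x,y)F\beta=s$.

Under (b), we have $\alpha^+F=\alpha\gamma$, so $s\in\alpha^+M$. Since $\alpha^+\not>s$, these elements are $\mathcal J$-equivalent. By (G1), $\mu(x,y)\in\alpha^+M=sM$. Symmetrically, (c) gives $\mu(x,y)\in Ms$. Now (7) applies.

*Completeness.* Suppose that $\mu(x,y)=s$. Let $p$ be the last position of the shortest prefix whose value is not $>s$. This prefix is non-empty because $1>s$.

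A tile covering $(x,y,p)$ has $\alpha>s$, $\alpha^+\not>s$ and $\alpha\gamma\beta=s$, so it satisfies (b). If $\beta>s$, it also satisfies (a). Otherwise, $\alpha^+$, $\beta$ and their product $s$ are $\mathcal J$-equivalent. Then $s$ is regular by (G2), and (6) holds. The argument with suffixes in place of prefixes supplies a tile satisfying (c).

Each level of the induction multiplies the label length by $O(\log^{c_0}N)$, and there are at most $|M|$ levels. The decoder only searches lists, multiplies in $M$, and recurses to constant depth. ∎

**Corollary 1.** An automatic binary relation either has infinite VC dimension or admits polylogarithmic adjacency labels, and it is decidable which.

*Proof.* Encode related pairs with any amount of trailing padding. Let $\mu$ be the syntactic morphism of this regular language, with $\Sigma_0$ a singleton. If $\mu$ is probe-free, pad the given words to a common length and apply Theorem 2.

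If $\mu$ has a probe, some context separates the two values in (2) by acceptance. For every $m$, the construction in Lemma 2 then gives $m$ columns on which rows realise all acceptance patterns. Every word in an accepted pair is correctly padded. Keeping the patterns that accept the last column therefore shatters the other $m-1$ columns in the original relation. A probe for $\mu^{\mathsf T}$ does the same for the converse relation, and infinite VC dimension is preserved by taking converses.

The cases are exclusive, since infinite VC dimension yields all $2^{N^2}$ matrices. The test in Lemma 2 decides between them. ∎

**Proposition 1.** $S_{\psi_2}(N)=\Theta(N\log^2N)$.

*Proof.* In a trace of length $n$, let $i(d)$ and $j(d)$ be the first positions of $\mathit{start}(d)$ and $\mathit{stop}(d)$, with value $n$ if there is none. The state of $(d,d')$ is determined by the order of $i(d),j(d'),n$, and by whether the two values agree on $p$ throughout $[i(d),j(d'))$.

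Put these positions and $n$ into a balanced search tree, and store their ranks. If $i(d)\le j(d')$, their lowest common ancestor $m$ lies between them. Agreement then amounts to two tests:

- the $p$-word of $d$ on $[i(d),m)$ is a suffix of that of $d'$ on $[0,m)$;
- the $p$-word of $d'$ on $[m,j(d'))$ is a prefix of that of $d$ on $[m,n)$.

Prefix tests among $2N$ words need $O(\log N)$ bits per word, because the extensions of a word form an interval in lexicographic order. Suffix tests are symmetric. Each position has $O(\log N)$ ancestors, which gives the upper bound.

For the lower bound, consider traces on disjoint sets $X,Y$ of $m$ values each. Require that each value in $X$ starts once and each value in $Y$ stops once. Then all verdicts on $X\times Y$ are final. Let $c(m)\ge1$ count the resulting verdict matrices.

Take two such traces $u_1,u_2$ on disjoint sets $X_1,Y_1,X_2,Y_2$, and a bijection $\pi:X_1\to Y_2$. Form a trace $u_1uu_2$ as follows. During $u_1$, let $\pi(d)$ copy the $p$-word of $d$. During $u_2$, let $d$ copy that of $\pi(d)$. During $u$, give $d$ and $\pi(d)$ a common $p$-word, different for each $d\in X_1$.

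The verdicts on $X_1\times Y_1$ and $X_2\times Y_2$ are unchanged. On $X_1\times Y_2$, the verdict is $\top$ exactly on the graph of $\pi$. Hence $c(2m)\ge c(m)^2\,m!$. For powers of two, this gives $\log c(m)=\Omega(m\log^2m)$. Choose such an $m$ with $N/4<m\le N/2$. ∎

**Proposition 2.** $S_{\psi_3}(N)=\Theta(N^{3/2})$.

*Proof.* One bit records whether $\mathit{end}$ has occurred. Apart from that, only the positions before its first occurrence matter. Let $A_d$ and $B_d$ be the sets of these positions at which $p(d)$ and $q(d)$ hold.

View $d$ as an arc from $A_d$ to $B_d$. The arcs of all values can be described, up to renaming vertices, with $O(N\log N)$ bits. An instance satisfies $\theta$ throughout exactly when its three arcs form a closed walk. All other instances have verdict $\bot$. For each closed walk, one further bit records whether its three vertices have a position in common.

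The graph has at most $N$ distinct arcs. For its adjacency matrix $A$, the number of closed walks of length three is therefore
$$\operatorname{tr}(A^3)\le\|A\|_{\mathrm F}^3\le N^{3/2},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. This proves the upper bound.

For the lower bound, let $m=\lfloor\sqrt{N/3}\rfloor$ and $T\subseteq[m]^3$. Use one position for each triple in $T$, followed by $\mathit{end}$. Let $A_i$, $B_j$ and $C_l$ be the sets of positions whose triples have first coordinate $i$, second coordinate $j$ and third coordinate $l$, respectively.

Assign $3m^2$ separate values to the arcs $(A_i,B_j)$, $(B_j,C_l)$ and $(C_l,A_i)$. The instance indexed by $(i,j,l)$ has verdict $\top$ iff $(i,j,l)\in T$. Thus there are at least $2^{m^3}$ tables. ∎

**Theorem 3.** Trace-length independence of a policy is decidable. If it holds for a policy with $k$ variables, then retaining $O(b^k)$ values suffices.

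*Proof.* We use two published results.

- *Sequential flows* [8; 12, Theorem 21]. Given a finite set of vertices with a source and a sink, and finitely many capacity matrices with entries in $\mathbb N\cup\{\infty\}$, each word of matrices defines a layered network. It is decidable whether the flow from the source in the first layer to the sink in the last is bounded over all words.
- *Sunflowers* [9]. Among more than $k!\,r^k$ sets of size $k$, there are $r+1$ whose pairwise intersections are all equal.

*Memorable values.* Extend tables to valuations in $\mathbb N$. For a trace over $[N]$, the extended table is determined by its restriction to $[N+k]$, so this does not affect Definition 6.

Call a value $d$ *memorable* after a trace if the entry of some valuation changes when $d$ is replaced by a value occurring in neither the trace nor the valuation. The table determines its set of memorable values, since all but finitely many replacements give the same result.

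Values that are not memorable can be replaced by fresh ones, one at a time, without changing an entry. A table is therefore determined by its entries on the memorable values and $k$ fresh placeholders. With at most $c$ memorable values, there are $O(N^c)$ tables. Conversely, renaming a trace with exactly $c$ memorable values gives at least $\binom Nc$ tables for large $N$.

Thus the policy is trace-length independent iff, for every $b$, the number of memorable values is bounded. A monitor can maintain just this finite part of the table. It adds the values of the current event using the entries of placeholders, applies the transitions, and discards the values that are no longer memorable.

*The networks.* By identifying variables in all possible ways, we need only consider injective valuations of finitely many policies. Fix one of them and one of its variables $x_i$.

Let $\mathcal B$ be the product of two copies of its machine. The second copy reads each letter with the atoms containing $x_i$ removed. Let $\mathcal B$ accept when the two states differ, and write $\delta$ for its transition function. The memorable values are exactly the values $v(x_i)$ for injective valuations $v$ accepted by one of these automata.

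Fix a set $Z$ of variables not containing $x_i$. Call an atom *common* if all its variables lie in $Z$, and *private* otherwise. For each set $\kappa$ of common atoms, define a capacity matrix on the states of $\mathcal B$:

- every edge $(q,\delta(q,\kappa))$ has capacity $\infty$;
- every other edge $(q,\delta(q,\kappa\cup\pi))$, with $\pi$ a set of private atoms, has capacity $1$;
- all remaining edges have capacity $0$.

Add a source, a sink and two further matrices. One connects only the source to the initial state. The other connects only the accepting states to the sink. These edges have infinite capacity.

We claim that the policy is trace-length independent iff all these finitely many flow problems are bounded.

*Unbounded flows.* By integrality [10], an unbounded problem has flows consisting of arbitrarily many unit paths. Assign injective valuations to the paths so that they agree on $Z$ and otherwise use disjoint values.

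For each matrix $\kappa$ in the word, emit its common actions. For each path that uses an edge of capacity one, also emit the private actions of a suitable $\pi$. Private actions of one valuation are invisible to the others, so every valuation follows its path and is accepted.

The size of the events is bounded in terms of $\mathcal B$ alone, whereas each path contributes a different memorable value. Hence the policy is not trace-length independent.

*Bounded flows.* Let the integer $B\ge1$ bound all the flows, and take a trace with at most $b$ actions per event. Consider accepted valuations that agree on $Z$ and otherwise use disjoint values. An action is private to at most one of them. At each step, at most $b$ of their runs therefore use edges of capacity one. Giving each run weight $1/b$ yields a flow, so there are at most $bB$ such valuations.

For a fixed $\mathcal B$, choose one accepted valuation for each memorable value that it witnesses. Let $k'\le k$ be its number of variables. Colour the values randomly with $k'$ colours. For some colouring, at least a fraction $(k')^{-k'}$ of the chosen valuations give the $j$th variable a value of colour $j$, for every $j$.

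Regard these valuations as sets of values. If there were more than $k'!\,(bB)^{k'}$ of them, the sunflower lemma would give $bB+1$ that agree on some set $Z$ of variables and are otherwise disjoint. Their values at $x_i$ are distinct, so $x_i\notin Z$. This contradicts the bound $bB$.

Summing over the automata $\mathcal B$ gives $O(b^k)$ memorable values. This proves the claim and the stated bound. ∎
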